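# On the distribution of the largest principal component of a martingale array

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $l_1$ be the largest eigenvalue of $X'X$, where $X$ is a real $n\times p$ matrix and $n/p\to\gamma\in(0,\infty)$. Johnstone proved that for independent standard Gaussian entries, $l_1$ has a Tracy–Widom limit of order 1 after centering and scaling.

We obtain the same limit, with the same constants, without independence. It suffices that, when $X$ is read row by row, each entry has mean 0 and variance 1 given the earlier entries, and that the conditional tails are uniformly $o(t^{-4})$. Otherwise the conditional laws may depend on the past in any way. No mixing, stationarity or symmetry is assumed. The tail condition is already necessary for i.i.d. entries.

The proof combines a resolvent estimate that follows the rows as they arrive with an entry by entry comparison to the Gaussian case.

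## 1 Introduction

The largest sample eigenvalue is the usual statistic for deciding whether a data matrix contains anything besides noise. Its null distribution is well understood when the noise variables are independent. Models for sequential data often deliver less. They specify a conditional mean and variance, and leave the shape of the error free to change with the history. For example:

a) *Binary and count panels.* The Pearson residuals of a correct autoregressive model have conditional mean 0 and variance 1, but their skewness depends on the past.

b) *Financial returns.* Dividing by the conditional volatility standardizes two moments and need not remove dependence in the higher ones.

c) *Adaptive experiments.* Assignment probabilities may be recomputed from all earlier outcomes by an arbitrary rule.

For sums, the martingale central limit theorem covers all of these (Brown, 1971). This paper gives the corresponding theorem for the largest principal component.

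**Notation.** Order the entries $x_{\alpha j}$ of $X$ as $x_{11},\dots,x_{1p},x_{21},\dots,x_{np}$, and suppose them adapted to a filtration indexed in this order. Write $\mathcal F^-_{\alpha j}$ for the $\sigma$-field that precedes $x_{\alpha j}$, and $\mathbb E_{\alpha j}$, $\mathbb P_{\alpha j}$ for conditioning on it. The array and the filtration may change with $n$. We call $X$ a *standardized martingale array* if
$$\mathbb E_{\alpha j}\,x_{\alpha j}=0,\qquad \mathbb E_{\alpha j}\,x_{\alpha j}^2=1\qquad\text{for all }\alpha,j. \tag{1.1}$$

### 1.1 Bulk spectrum

The semicircle and Marčenko–Pastur laws are known to survive under martingale conditions. See Götze and Tikhomirov (2006), Adamczak (2011) and, closest to our setting, Merlevède, Peligrad and Peligrad (2015). These results concern the empirical distribution of all the eigenvalues, and so do not determine even the first order position of $l_1$.

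### 1.2 Largest eigenvalue

Put
$$\mu_{np}=(\sqrt{n-1}+\sqrt p)^2,\qquad \sigma_{np}=(\sqrt{n-1}+\sqrt p)\Big(\frac1{\sqrt{n-1}}+\frac1{\sqrt p}\Big)^{1/3},$$
and let $F_1$ be the Tracy–Widom distribution function of order 1. For independent standard Gaussian entries and $n/p\to\gamma\in(0,\infty)$,
$$\frac{l_1-\mu_{np}}{\sigma_{np}}\ \xrightarrow{\ \mathcal D\ }\ F_1 . \tag{1.2}$$
This is the main theorem of Johnstone (2001). Ramírez, Rider and Virág (2011, Theorem 1.4) give a proof without side conditions on the sequence of dimensions. Ma (2012) and Bornemann (2024) study the accuracy of the approximation.

Gaussianity was relaxed by Soshnikov (2002), Péché (2009) and Pillai and Yin (2014), and Schnelli and Xu (2023) added a rate. Following Lee and Yin (2014), Ding and Yang (2018, Theorem 2.7) showed that for i.i.d. standardized entries, (1.2) holds if and only if $t^4\,\mathbb P(|x_{11}|>t)\to0$.

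Several kinds of dependence have also been treated. Yang (2019) allows linear transformations of independent entries. Alt et al. (2020) consider Hermitian matrices whose correlations and cumulants decay. Chen and Lyu (2026), and the preprints arXiv:2612.21535 and arXiv:2612.24223, allow nonlinear dependence among the coordinates of independent observations. Under (1.1), neither rows nor columns need be independent, and dependence need not decay. We know of no earlier limit theorem for edge fluctuations in this setting.

### 1.3 Main result

**Theorem 1.1.** *Let $X$ be a standardized martingale array with $n/p\to\gamma\in(0,\infty)$. Suppose that for every $a>0$,*
$$\frac1n\sum_{\alpha,j}\mathbb E_{\alpha j}\big[x_{\alpha j}^2;\ |x_{\alpha j}|>a\sqrt n\,\big]\to0\quad\text{in probability}, \tag{1.3}$$
$$\mathbb P\Big(\max_{\alpha,j}\ \mathbb E_{\alpha j}\big[x_{\alpha j}^2\min(x_{\alpha j}^2,n)\big]>n^a\Big)\to0. \tag{1.4}$$
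*Then (1.2) holds.*

**Corollary 1.2.** *For a standardized martingale array with $n/p\to\gamma\in(0,\infty)$, either of the following implies (1.2).*

*(i) There is a bounded nonrandom function $\vartheta$, not depending on $n$, with $\vartheta(t)\to0$ as $t\to\infty$ and $\mathbb P_{\alpha j}(|x_{\alpha j}|>t)\le\vartheta(t)\,t^{-4}$ for all $t\geq1$ and all $\alpha,j$.*

*(ii) $\sup_{n,\alpha,j}\mathbb E|x_{\alpha j}|^k<\infty$ for every $k$.*

*Remarks.* 1. For i.i.d. entries, (i) is the condition of Ding and Yang. So the corollary contains their sufficiency theorem for identity covariance. By their converse, $\vartheta(t)\to0$ cannot be dropped.

2. Unconditional variances cannot replace conditional ones in (1.1). Multiply a Gaussian matrix by a single independent factor whose square is $1\pm n^{-2/3}$ with equal probabilities. The entries remain martingale differences of variance 1, but the limit is a mixture of two different translates of $F_1$.

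### 1.4 Statistical implications

Let $B_{\alpha j}$ be binary observations whose success probabilities $\pi_{\alpha j}$, given the past, lie in a fixed interval $[c,1-c]$ with $c>0$. The residuals
$$x_{\alpha j}=\frac{B_{\alpha j}-\pi_{\alpha j}}{\sqrt{\pi_{\alpha j}(1-\pi_{\alpha j})}}$$
are bounded and satisfy (1.1). Hence $1-F_1((l_1-\mu_{np})/\sigma_{np})$ is an asymptotically exact $P$-value for the model, whatever rule produces the $\pi_{\alpha j}$. The same holds for any model that specifies only two conditional moments, provided the standardized errors satisfy (i) or (ii). The moments must be the true ones: we do not treat estimated parameters.

### 1.5 Remarks on proof and outline of paper

We replace entries by Gaussians one at a time, as in Lindeberg's method and the Green function comparison of Erdős, Yau and Yin (2012). The cutoff inside our test function follows an idea of Tao and Vu (2011). Two standard steps fail for martingale arrays.

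First, resolvent estimates usually rest on the independence of a row from the remaining matrix. We instead add the rows in order while moving the spectral parameter so that the resolvent is nearly a martingale. This is a discrete form of the method of characteristics of Huang and Landon (2019) and von Soosten and Warzel (2019). Rank one updates with a moving parameter also appear in Srivastava and Vershynin (2013).

Second, the third moment terms sum in absolute value to about $n^{1/6}$. For independent entries they cancel, but a skewness chosen after seeing the past could try to align their signs. We show that the past carries too little information about the final edge eigenvectors for this to succeed. Averaging over the rows still to come reduces the sum to about $n^{-1/6}$. The underlying phenomenon is related to the noise sensitivity studied by Bordenave, Lugosi and Zhivotovskiy (2020).

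Section 2 states the estimates we need. Section 3 carries out the replacement, and Section 4 deduces the theorem. Section 5 proves the resolvent estimates, and the Appendix proves three elementary lemmas.

### 1.6 Discussion

Three questions are left open:

a) Can the entries be revealed in an arbitrary order?

b) How large an error can be tolerated in the conditional means?

c) What is the rate of convergence in Theorem 1.1?

## 2 Martingale formulas, characteristics

Put $r=p/n$ and $E_+=(1+\sqrt r)^2$, and fix $\varepsilon=1/100$. Constants $c,C$ depend only on $\gamma$ and on fixed exponents. We use the following conventions, all uniformly in the indices involved.

- $A\lesssim B$, or $A=\tilde O(B)$, means $|A|\le n^{o(1)}B$.
- A quantity is *negligible* if it is $O(n^{-D})$ for every $D$.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.
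- $\xi\ll b$ means that for each fixed $a>0$, $|\xi|\le ab$ w.o.p.

Transposition without conjugation is denoted by a prime, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Regular rows.** Fix sequences $\delta_n\to0$ and $3\le b_n=n^{o(1)}$. A random vector $y\in\mathbb R^p$ is *regular* given $\mathcal G_0$ if it is adapted to a filtration $\mathcal G_0\subset\dots\subset\mathcal G_p$ with the following property. Given $\mathcal G_{j-1}$, the coordinate $y_j$ has mean 0, variance $1/n$ and fourth moment at most $b_n/n^2$, and is either bounded by $\delta_n$ or Gaussian. A sequence of vectors $y_1,y_2,\dots$ adapted to $(\mathcal F_k)$ is *regular* if each $y_{k+1}$ is regular given $\mathcal F_k$.

**Lemma 2.1.** *Under the hypotheses of Theorem 1.1, there are $\delta_n,b_n$ as above and, on an enlarged space, a standardized martingale array $\tilde X$ with*
$$\mathbb P(\tilde X\ne X)\to0,\qquad |\tilde x_{\alpha j}|\le\delta_n\sqrt n,\qquad \mathbb E_{\alpha j}\tilde x_{\alpha j}^4\le b_n.$$

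From now on we replace $X$ by $\tilde X$. Its rows, divided by $\sqrt n$, form a regular sequence.

**Lemma 2.2.** *Let $D_1,\dots,D_N$, $N\le Cn$, be complex martingale differences with $\mathbb E|D_l|^2\le n^C$, and let $\mathcal V$ be the sum of their conditional variances. Let $b\ge n^{-C}$ be nonrandom. If $\max_l|D_l|\ll b$ and $\mathcal V\le n^{-c}b^2$ w.o.p., then $\max_k|D_1+\dots+D_k|\ll b$.*

Call $u\in\mathbb C^p$ *flat* if $\max_j|u_j|\le C$ and $\|u\|^2\le Cn^{1-\varepsilon}$.

**Lemma 2.3.** *Let $y$ be regular given $\mathcal G_0$. Let $u\in\mathbb C^p$ and the complex symmetric matrix $A$ be $\mathcal G_0$-measurable. Conditionally on $\mathcal G_0$,*
$$\mathbb E\,yy'=I/n,\qquad \mathbb E|u'y|^4\lesssim\|u\|^4/n^2,\qquad \mathbb E\big|y'Ay-\operatorname{Tr}A/n\big|^2\lesssim\|A\|_{\rm HS}^2/n^2 .$$
*If $u$ is flat, then $u'y\ll1$. If all columns of $A$ are flat, then $y'Ay-\operatorname{Tr}A/n\ll1$.*

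**Characteristics.** For a regular sequence and a number $m$ with $\operatorname{Im}m>0$, define
$$S_k=\sum_{\alpha\le k}y_\alpha y_\alpha',\qquad h=\frac1{1+rm},\qquad z_k=z_k(m)=-\frac1m+\frac kn\,h,\qquad \eta_k=\operatorname{Im}z_k .$$
The numbers $\eta_k$ decrease linearly in $k$. As long as $\eta_k>0$, put
$$G_k=(S_k-z_k)^{-1},\qquad W_k=\operatorname{Im}G_k=\eta_kG_k\bar G_k\succeq0 .$$
Then $G_0=mI$. The path $z_k$ is chosen so that its motion cancels the mean effect of each new row.

The edge corresponds to $m_*=-1/(r+\sqrt r)$, where $h$ takes the value $h_*=1+\sqrt r$. Direct calculation gives
$$z_n(m_*)=E_+,\qquad z_k'(m_*)=\frac{1-k/n}{m_*^2},\qquad z_n''(m_*)=\frac2{|m_*|^3}+2r^2h_*^3>0, \tag{2.1}$$
where the primes in (2.1) denote derivatives in $m$.

**Proposition 2.4.** *Let $|m-m_*|\le n^{-1/4}$ and $\rho=\operatorname{Im}m>0$. Let $\ell\le n$ satisfy $\rho\,\eta_\ell\ge n^{-1+\varepsilon}$. For a regular sequence $y_1,\dots,y_\ell$, let $\Omega$ be the event that for all $k\le\ell$,*
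$$\Big|\frac1p\operatorname{Tr}G_k-m\Big|\le\frac{n^{\varepsilon/2}}{n\eta_k},\qquad \max_{j,j'}\big|(G_k-mI)_{jj'}\big|\le1,\qquad \max_j\,(W_k)_{jj}\le2\rho . \tag{2.2}$$
*Then $\Omega$ holds w.o.p. Moreover, for large $n$, all $k\le\ell$ and all $u\in\mathbb R^p$,*
$$\mathbb E\big[\,|u'(G_\ell-G_k)u|^2\,1_\Omega\ \big|\ \mathcal F_k\big]\le(u'W_ku)^2 . \tag{2.3}$$

Taking imaginary parts in (2.3) gives the matrix inequality
$$\mathbb E[\,W_\ell\,1_\Omega\mid\mathcal F_k\,]\preceq2W_k . \tag{2.4}$$

Except in the proof of Proposition 2.4, we make the specific choice
$$\rho=n^{-1/3+\varepsilon},\qquad m=m_*+(1+i)\rho . \tag{2.5}$$
By (2.1), both $z_{n-1}$ and $z_n$ equal $E_++i\,z_n''(m_*)\rho^2+o(\rho^2)$. So Proposition 2.4 applies with $\ell=n-1$ and with $\ell=n$.

**Proposition 2.5.** *With the choice (2.5), every regular sequence satisfies*
$$\frac1n\sum_{k=0}^{n-1}\mathbb E\|W_k\|_{\rm HS}\lesssim n^{1/3+\varepsilon}.$$

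For comparison, the final matrix $W_n$ has norm of order roughly $n^{2/3}$. By (2.4), its prediction from the first $k$ rows is much smaller for most $k$. This gain is what controls the skewness.

## 3 Replacement of entries

Put
$$\eta=n^{-2/3-4\varepsilon},\qquad M=\rho^2/\eta=n^{6\varepsilon},\qquad \Psi=M\rho=n^{-1/3+7\varepsilon}.$$
Fix a level $E$ with $|E-E_+|\le\rho^2$, and let $z=E+i\eta$. For a real symmetric matrix $S$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define
$$K(S)=\eta\operatorname{Im}\operatorname{Tr}(S-z)^{-1}=\sum_l\frac{\eta^2}{(\lambda_l-E)^2+\eta^2}.$$
Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,\frac14]$ and to 0 on $[\frac12,\infty)$. Let $\varphi(S)$ be either $1\{\lambda_1<E\}$ or $1\{\lambda_1\ge E\}$, and set
$$F(S)=\varphi(S)\,\chi(K(S)),\qquad \dot F(S)=\varphi(S)\,\chi'(K(S)).$$
If $E$ is an eigenvalue of $S$, then $K(S)\ge1$. So $\varphi$ is locally constant on $\{K<1\}$. Hence $F$ and $\dot F$ are smooth, and may be differentiated as if $\varphi$ were constant.

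Let $g_1,\dots,g_n$ be independent $N(0,I/n)$ vectors, independent of the data filtration, and let $S_n^G=\sum_\alpha g_\alpha g_\alpha'$.

**Proposition 3.1.** *Uniformly in $E$, $\ |\mathbb EF(S_n)-\mathbb EF(S_n^G)|\lesssim n^{-1/6+14\varepsilon}$.*

*Proof. One replacement.* Fix $(\alpha,j)$. Consider the array that has the data before position $(\alpha,j)$, a variable $\theta$ at that position, and Gaussian entries after it. Let $S$ be the sum of outer products of its $n-1$ rows other than row $\alpha$. Let $y$ be row $\alpha$ at $\theta=0$, and put
$$f(\theta)=F\big(S+(y+\theta e_j)(y+\theta e_j)'\big).$$
The difference to be bounded is the sum over $(\alpha,j)$ of $\mathbb E[f(y_{\alpha j})-f(g_{\alpha j})]$.

The function $f$ is determined by $\mathcal F^-_{\alpha j}$ and the Gaussian entries other than $g_{\alpha j}$. So by (1.1), the Taylor terms of order at most two cancel:
$$\mathbb E[f(y_{\alpha j})-f(g_{\alpha j})]=\tfrac16\,\mathbb E[\tau f'''(0)]+O\Big(\sum_{\theta=y_{\alpha j},\,g_{\alpha j}}\mathbb E\Big[\theta^4\sup_{|t|\le|\theta|}|f^{(4)}(t)|\Big]\Big). \tag{3.1}$$
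Here $\tau=\mathbb E_{\alpha j}y_{\alpha j}^3\lesssim n^{-3/2}$. The derivatives of $f$ at $t$, up to order four, are always bounded by $n^C(1+\|y\|+|t|)^4$. Events of negligible probability therefore contribute negligibly.

*Resolvent bounds.* Apply Proposition 2.4 with $\ell=n-1$ to the regular sequence $y_1,\dots,y_{\alpha-1},g_{\alpha+1},\dots,g_n$. Call its event $\Omega$, and write $G,W$ for $G_{n-1},W_{n-1}$. Put
$$R=(S-z)^{-1},\qquad U=\operatorname{Im}R,\qquad B=\eta R^2 .$$
Since $|z-z_{n-1}|\le C\rho^2$, we have $|\lambda-z_{n-1}|\le CM|\lambda-z|$ for all real $\lambda$. All these matrices are functions of $S$, so
$$\pm\operatorname{Im}B\preceq U\preceq CM\,W,\qquad |(R-G)_{ll'}|\le C\rho^2\|Re_l\|\,\|Ge_{l'}\|\le CM\sqrt{W_{ll}W_{l'l'}}. \tag{3.2}$$
On $\Omega$ it follows that the entries of $R$ are bounded and that the entries of $U$ and $B$ are $O(\Psi)$. Also on $\Omega$,
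$$\operatorname{Tr}R/n=rm_*+O(\Psi),\qquad \|Be_l\|^2,\ \|Ue_l\|^2\le\|Re_l\|^2=U_{ll}/\eta\le Cn^{1/3+11\varepsilon}\le Cn\Psi^2 .$$
In particular, the columns of $R$, $U$ and $B$ are flat. By (3.2) and (2.3) with $k=0$, we have $\mathbb E\,|R_{jj}-m_*|^21_\Omega\le C\Psi^2$.

Define
$$\Lambda_0=|(Ry)_j|+|(By)_j|+y'Uy+|B_{jj}|+|y'Ry-rm_*|,\qquad \Lambda=\Lambda_0+|R_{jj}-m_*|.$$
Given the other rows and $\mathcal F_{\alpha-1}$, the vector $y$ is a regular vector with one coordinate deleted. Lemma 2.3 therefore gives
$$\Lambda_01_\Omega\ll1,\qquad \mathbb E\,\Lambda^21_\Omega\lesssim\Psi^2 . \tag{3.3}$$
For a small constant $a_0$, the event $\mathcal A=\Omega\cap\{\Lambda_0\le a_0\}$ holds w.o.p. On it, $\Lambda\le C$.

*Derivatives.* By the Sherman–Morrison formula, the value of $K$ that enters $f(\theta)$ is
$$k(\theta)=K(S)-\operatorname{Im}[v(\theta)H(\theta)],\qquad H=1/(1+q),$$
where
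$$v(\theta)=y'By+2\theta(By)_j+\theta^2B_{jj},\qquad q(\theta)=y'Ry+2\theta(Ry)_j+\theta^2R_{jj}.$$
Recall that $1+rm_*=1/h_*>0$, and note that $|y'By|\le y'Uy$. On $\mathcal A$, for $|\theta|\le a_0$, the function $H$ and its first four derivatives are bounded, while $v$ and its derivatives are $O(\Lambda)$. So the first four derivatives of $k$ are $O(\Lambda)$, and $f^{(4)}(\theta)=O(\Lambda)$. By (3.3), the remainder in (3.1) is $\tilde O(n^{-2}\Psi)$.

At $\theta=0$ we have
$$H'=O(\Lambda),\qquad H''=-2m_*h_*^2+O(\Lambda),\qquad H'''=O(\Lambda).$$
Hence
$$k'''(0)=-\operatorname{Im}[3v''H'+3v'H''+vH''']=12m_*h_*^2\operatorname{Im}(By)_j+O(\Lambda^2).$$
The terms of $f'''$ that involve $\chi''$ or $\chi'''$ are $O(\Lambda^2)$. Also $\dot F(S+yy')=\dot F(S)+O(\Lambda)$, because for $0\le t\le1$,
$$\frac{d}{dt}K(S+tyy')=-\operatorname{Im}\frac{y'By}{(1+t\,y'Ry)^2}=O(\Lambda).$$
Thus on $\mathcal A$,
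$$f'''(0)=12m_*h_*^2\,\dot F(S)\,\big((\operatorname{Im}B)y\big)_j+O(\Lambda^2). \tag{3.4}$$
There are $np$ positions. The error term in (3.4) and the remainder in (3.1) contribute in total $\tilde O(n^{1/2}\Psi^2+\Psi)=\tilde O(n^{-1/6+14\varepsilon})$.

*The skewness term.* In the main term of (3.4) we may replace $1_{\mathcal A}$ by $1_\Omega$ at negligible cost. The Gaussian rows $g_{\alpha+1},\dots,g_n$ are independent of $\tau$, $y$ and the data. Integrating them out first gives
$$\mathbb E\big[\tau\,\dot F(S)1_\Omega\,((\operatorname{Im}B)y)_j\big]=\mathbb E[\tau\,(N_\alpha y)_j],\qquad N_\alpha=\mathbb E[\dot F(S)1_\Omega\operatorname{Im}B\mid\mathcal F_{\alpha-1}].$$
The matrix $N_\alpha$ does not depend on $j$. By (3.2) and (2.4),
$$\pm N_\alpha\preceq CM\,W_{\alpha-1},$$
where $W_{\alpha-1}$ is built from the first $\alpha-1$ rows of the data. If $\pm N\preceq A$, then $\operatorname{Tr}(A-N)(A+N)\ge0$, so $\|N\|_{\rm HS}\le\|A\|_{\rm HS}$.

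Since $\mathbb E[yy'\mid\mathcal F_{\alpha-1}]\preceq I/n$, we obtain
$$\sum_j\big|\mathbb E[\tau(N_\alpha y)_j]\big|\lesssim n^{-2}\sum_j\mathbb E\|N_\alpha e_j\|\lesssim n^{-3/2}M\,\mathbb E\|W_{\alpha-1}\|_{\rm HS}.$$
By Proposition 2.5, the sum over $\alpha$ is $\tilde O(n^{-1/6+7\varepsilon})$. ∎

## 4 Passage to the limit

*Proof of Theorem 1.1.* Fix $s\in\mathbb R$ and $a>0$, and let
$$J=\{(\mu_{np}+\sigma_{np}s')/n:\ s\le s'\le s+a\}.$$
This interval has length of order $an^{-2/3}$, and lies within $\rho^2$ of $E_+$ for large $n$. Considering separately the cases $|\lambda-E_+|\le2\rho^2$ and $|\lambda-E_+|>2\rho^2$, we find
$$\int_J\frac{\eta^2\,dE}{(\lambda-E)^2+\eta^2}\le\frac{C\eta\rho^4}{|\lambda-z_n|^2}.$$
Sum over the eigenvalues of $S_n^G$ and apply (2.2) with $k=\ell=n$. The sum is at most $C\eta\rho^2\operatorname{Tr}W_n\le C\eta n\rho^3$ w.o.p. Since $K\le p$ always, the average of $\mathbb EK(S_n^G)$ over $E\in J$ is $O(n^{-\varepsilon}/a)$. So there is a nonrandom $E=E_n\in J$ with $\mathbb EK(S_n^G)\to0$.

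For this level and either choice of $\varphi$, Proposition 3.1 gives
$$\mathbb E\varphi(S_n)\ge\mathbb EF(S_n)=\mathbb EF(S_n^G)+o(1)\ge\mathbb E\varphi(S_n^G)-4\,\mathbb EK(S_n^G)+o(1).$$
The two choices of $\varphi$ add up to 1. Therefore
$$\mathbb P(\lambda_1(S_n)<E_n)-\mathbb P(\lambda_1(S_n^G)<E_n)\to0.$$
Now $l_1=n\lambda_1(S_n)$, so the Gaussian case of (1.2) yields
$$\limsup\mathbb P(l_1<\mu_{np}+\sigma_{np}s)\le F_1(s+a),\qquad \liminf\mathbb P\big(l_1<\mu_{np}+\sigma_{np}(s+a)\big)\ge F_1(s).$$
Since $s$ and $a$ are arbitrary and $F_1$ is continuous, the theorem follows. ∎

*Proof of Corollary 1.2.* Under (i), integration of the tail gives $\mathbb E_{\alpha j}[x_{\alpha j}^2;|x_{\alpha j}|>t]=o(t^{-2})$ uniformly, which implies (1.3). It also bounds the conditional expectation in (1.4) by $O(\log n)$.

Under (ii), the sixth moment bound shows that the sum in (1.3) has expectation $O(1/n)$ for each fixed $a$. Jensen's inequality gives $\mathbb E(\mathbb E_{\alpha j}x_{\alpha j}^4)^k\le C_k$ for all $k$, and (1.4) follows by a union bound. ∎

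## 5 Resolvent asymptotics

### Proof of Proposition 2.4

Put
$$\psi_k=\frac1{n\eta_k},\qquad \kappa=\eta_k-\eta_{k+1}=\frac{r\rho|h|^2}{n},\qquad \Delta_k=\frac1p\operatorname{Tr}G_k-m.$$
The $\psi_k$ increase, and $\psi_\ell\le n^{-\varepsilon}\rho$ by hypothesis. Comparison with integrals gives, for $k\le\ell$ and fixed $s>1$,
$$\sum_{l<k}\frac{\kappa}{\eta_l}\le\log\frac{\eta_0}{\eta_k}\le C\log n,\qquad \sum_{l<k}\psi_l^s\le\frac{C\psi_k^{s-1}}{\rho}. \tag{5.1}$$
Let $T$ be the first $k\le\ell$ at which (2.2) fails, with $T=\infty$ if there is none. Then $T\ge1$ and $\Omega=\{T>\ell\}$.

*One step.* Fix $k<\ell$ and work conditionally on $\mathcal F_k$, on the event $\{T>k\}$. We drop the subscript $k$, so that in this proof $\eta$ means $\eta_k$. Write
$$y=y_{k+1},\qquad \tilde G=(S_k-z_{k+1})^{-1},\qquad q=y'\tilde Gy,\qquad H=1/(1+q).$$
The resolvent identity and the Sherman–Morrison formula give
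$$G_{k+1}-G=\frac hn\,\tilde G^2-H\,\tilde Gyy'\tilde G-\frac{h^2}{n^2}\,\tilde G^2G . \tag{5.2}$$

Each eigenvalue of $\tilde G$ is $1+O(\psi)$ times the corresponding eigenvalue of $G$. Let $\omega(u)=u'Wu$. Since $|\Delta|\le n^{-\varepsilon/2}\rho$,
$$\|\tilde G\|_{\rm HS}^2\le(1+Cn^{-\varepsilon/2})\frac{p\rho}{\eta},\qquad \|\tilde Gu\|^2\le\frac{C\omega(u)}{\eta},\qquad \operatorname{Im}\tilde G\preceq CW. \tag{5.3}$$
The entries of $\tilde G-G=(h/n)\tilde GG$ are $O(\rho\psi)$. By (2.2) and (5.3), the columns of $\tilde G$ are flat. So are those of $\rho^{-1}\operatorname{Im}\tilde G$, whose squared norms are at most $Cn\psi/\rho$.

Write $q=q_0+d$, where $q_0=\operatorname{Tr}\tilde G/n=r(m+\Delta)+O(\rho\psi)$. Lemma 2.3 gives
$$\mathbb Ed=0,\qquad \mathbb E|d|^2\lesssim\rho\psi,\qquad d\ll1.$$
Hence $|H|\le C$ w.o.p. In all cases $|H|=|1-y'G_{k+1}y|\le1+\|y\|^2/\eta_{k+1}$. So in the moment bounds below $H$ may be treated as bounded: the exceptional event adds only a negligible multiple of each bound.

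With $H_0=1/(1+q_0)$ we have $H-H_0=-HH_0d=-H_0^2d+HH_0^2d^2$. Therefore
$$|H_0-h|\le(1+Cn^{-\varepsilon/2})\,r|h|^2(|\Delta|+C\rho\psi),\qquad |\mathbb E(H-H_0)|+\mathbb E|H-H_0|^2\lesssim\rho\psi . \tag{5.4}$$
Since $|\Delta|^2\le n^\varepsilon\psi^2\le\rho\psi$, we also have $\mathbb E|H-h|^2\lesssim\rho\psi$.

*The trace.* Put $A=\operatorname{Tr}\tilde G^2/n$ and $e=y'\tilde G^2y-A$. By (5.3) and Lemma 2.3,
$$|A|\le(1+Cn^{-\varepsilon/2})\frac{r\rho}{\eta},\qquad \mathbb Ee=0,\qquad \mathbb E|e|^2\lesssim\frac{\rho\psi}{\eta^2}.$$
The trace of (5.2) reads
$$p(\Delta_{k+1}-\Delta_k)=(h-H_0)A-(H-H_0)(A+e)-H_0e+O(\rho\psi/\eta),$$
where the last term is $\mathcal F_k$-measurable. By (5.4) and Cauchy–Schwarz,
$$|\mathbb E(\Delta_{k+1}-\Delta_k)|\le\beta_k|\Delta_k|+\tilde O(\rho\psi^2),\qquad \operatorname{Var}(\Delta_{k+1})\lesssim\rho\psi^3,$$
where $\beta_k=(1+Cn^{-\varepsilon/2})\kappa/\eta_k$. Furthermore,
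$$|H\,y'\tilde G^2y|\le\|\tilde Gy\|^2/\operatorname{Im}q=1/\eta_{k+1},$$
so the martingale increments of $\Delta$ are bounded by $C\psi_k$.

By (5.1), the conditional variances up to time $k\wedge T$ sum to $\tilde O(\psi_k^2)$, and the drift errors sum to $\tilde O(\psi_k)$. The Burkholder–Rosenthal inequality (6.1) and a union bound now show that w.o.p., for all $k\le\ell\wedge T$,
$$|\Delta_k|\le n^{\varepsilon/8}\psi_k+\sum_{l<k}\beta_l|\Delta_l| .$$
We have $\prod_{l<l'<k}(1+\beta_{l'})\le C\eta_l/\eta_k=C\psi_k/\psi_l$. So the discrete Gronwall inequality gives
$$|\Delta_k|\le n^{\varepsilon/8}\psi_k\Big(1+C\sum_{l<k}\beta_l\Big)\le Cn^{\varepsilon/8}\psi_k\log n . \tag{5.5}$$

*The entries.* For real vectors $u,v$, formula (5.2) gives
$$u'(G_{k+1}-G)v=h\Big\{\frac{u'\tilde G^2v}{n}-(u'\tilde Gy)(v'\tilde Gy)\Big\}-(H-h)(u'\tilde Gy)(v'\tilde Gy)+O\big(\psi^2\sqrt{\omega(u)\omega(v)}\big).$$
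The term in braces has mean zero. By Lemma 2.3 and (5.3), the product $(u'\tilde Gy)(v'\tilde Gy)$ has second moment $\tilde O(\psi^2\omega(u)\omega(v))$. Consequently
$$|\mathbb E\,u'(G_{k+1}-G)v|\lesssim\rho^{1/2}\psi^{3/2}\sqrt{\omega(u)\omega(v)},\qquad \mathbb E|u'(G_{k+1}-G)v|^2\lesssim\psi^2\omega(u)\omega(v). \tag{5.6}$$
By (5.1),
$$\sum_{k<\ell}\rho^{1/2}\psi_k^{3/2}\le Cn^{-\varepsilon/2},\qquad \sum_{k<\ell}\psi_k^2\le Cn^{-\varepsilon}. \tag{5.7}$$

Take $u,v$ to be coordinate vectors, so that $\omega(u),\omega(v)\le2\rho$. Up to time $T$, each entry of $G$ then has total drift $\tilde O(n^{-\varepsilon/2}\rho)$ and total conditional variance $\tilde O(n^{-\varepsilon}\rho^2)$.

It remains to bound the jumps. Put $\xi_j=(\tilde Gy)_j$. By flatness and Lemma 2.3,
$$\xi_j\ll1,\qquad \operatorname{Im}\xi_j\ll\rho,\qquad |\operatorname{Im}H|=|H|^2\,y'(\operatorname{Im}\tilde G)y\le C\rho\quad\text{w.o.p.}$$
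The $(j,j')$ entry of (5.2) is $-H\xi_j\xi_{j'}+O(\rho\psi)$, which is $\ll1$. The imaginary part of a diagonal entry is at most
$$|\operatorname{Im}H|\,|\xi_j|^2+2|H|\,|\xi_j|\,|\operatorname{Im}\xi_j|+O(\rho\psi)\ll\rho$$
in absolute value. Lemma 2.2, applied to the stopped martingales with $b=1$ and with $b=\rho$, gives
$$\max_{k\le\ell\wedge T}|(G_k-mI)_{jj'}|\ll1,\qquad \max_{k\le\ell\wedge T}|(W_k)_{jj}-\rho|\ll\rho .$$
Together with (5.5), this shows that w.o.p. (2.2) still holds at time $\ell\wedge T$. Hence $T>\ell$ w.o.p.

*Proof of (2.3).* On $\{T\le k\}$ the left side vanishes. On $\{T>k\}$, write $\|\cdot\|_2$ for the $L^2$ norm conditional on $\mathcal F_k$, and put
$$Z=\max_{k\le l\le\ell}\|u'(G_{l\wedge T}-G_k)u\|_2<\infty .$$
For $k\le l\le\ell$ we have $\|u'W_lu\,1_{\{T>l\}}\|_2\le u'W_ku+Z$. Apply (5.6), using Minkowski's inequality for the drifts and orthogonality for the martingale increments. By (5.7),
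$$Z\lesssim n^{-\varepsilon/2}(u'W_ku+Z).$$
So $Z\le u'W_ku$ for large $n$, which proves (2.3). ∎

### Proof of Proposition 2.5

Put $t=1-k/n$. We have $\eta_k=\eta_n+(n-k)\kappa\ge ct\rho$. So (2.2) gives, w.o.p.,
$$\|W_k\|_{\rm HS}^2\le\operatorname{Tr}W_k/\eta_k\le Cn/t . \tag{5.8}$$

When $t\ge n^\varepsilon\rho$ we improve this by comparing two further characteristics. Let $x_l$ be the eigenvalues of $S_k-z_k(m_*)I$, and let $a=t/m_*^2$. For $\nu=1,2$, put $\zeta_\nu=z_k(m_*+i\nu\rho)$. By (2.1),
$$\zeta_\nu=z_k(m_*)+i\nu a\rho+O(\rho^2).$$
Since $\rho\operatorname{Im}\zeta_\nu\ge ct\rho^2\ge n^{-1+\varepsilon}$, Proposition 2.4 applies to $m_*+i\nu\rho$ with $\ell=k$. Its trace estimate gives, w.o.p.,
$$\sum_l\frac1{|\lambda_l(S_k)-\zeta_\nu|^2}=\frac{p\nu\rho+O(n^{\varepsilon/2}/(t\rho))}{\nu a\rho\,(1+O(\rho/t))}=\frac pa+O\Big(\frac{n\rho}{t^2}\Big),$$
where we used $n\rho^3=n^{3\varepsilon}$. Each denominator on the left equals $(x_l^2+\nu^2a^2\rho^2)(1+O(\rho/t))$. Therefore
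$$\sum_l\frac1{x_l^2+\nu^2a^2\rho^2}=\frac pa+O\Big(\frac{n\rho}{t^2}\Big),\qquad \nu=1,2.$$
The leading terms agree, and subtraction leaves
$$\sum_l\frac{a^2\rho^2}{(x_l^2+a^2\rho^2)^2}\le\frac{Cn\rho}{t^2}.$$
For the value of $m$ in (2.5), $z_k(m)=z_k(m_*)+(1+i)a\rho+O(\rho^2)$. So the left side of the last display is comparable to $\|W_k\|_{\rm HS}^2$, and $\|W_k\|_{\rm HS}\le C\sqrt{n\rho}/t$ w.o.p.

Use this bound for $t\ge n^\varepsilon\rho$ and (5.8) for smaller $t$. The exceptional events are harmless, since $\|W_k\|_{\rm HS}\le n^C$ always. The average over $k$ is at most
$$C\sqrt{n\rho}\,(\log n+n^{\varepsilon/2})\lesssim n^{1/3+\varepsilon}.\qquad∎$$

## 6 Appendix

We use two published inequalities. For a martingale in a Hilbert space, with differences $D_l$ and $\mathcal V=\sum_l\mathbb E[\|D_l\|^2\mid\mathcal F_{l-1}]$, and for $s\ge2$,
$$\mathbb E\Big\|\sum_lD_l\Big\|^s\le C_s\Big(\mathbb E\,\mathcal V^{s/2}+\sum_l\mathbb E\|D_l\|^s\Big) \tag{6.1}$$
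(Pinelis, 1994). For a real martingale with $|D_l|\le\beta$, and for $t,v>0$,
$$\mathbb P\Big(\max_k\Big|\sum_{l\le k}D_l\Big|\ge t,\ \mathcal V\le v\Big)\le2\Big(\frac{ev}{\beta t}\Big)^{t/\beta} \tag{6.2}$$
(Freedman, 1975, Theorem 1.6).

**A1. Proof of Lemma 2.1.** By a diagonal argument, choose $\delta\to0$ with $n^{-1/4}\le\delta\le1$, and $1\le b=n^{o(1)}$, with the following two properties. The event in (1.4), with $b$ in place of $n^a$, has probability tending to 0. With $L=\delta\sqrt n$,
$$L^{-2}\sum_{\alpha,j}\tau_{\alpha j}\to0\quad\text{in probability},\qquad \tau_{\alpha j}=\mathbb E_{\alpha j}[x_{\alpha j}^2;|x_{\alpha j}|>L].$$
Adjoin independent auxiliary randomness to the filtration at each position, and drop the subscripts.

If the conditional expectation in (1.4) exceeds $b$ at this position, let $\tilde x$ be an independent random sign. Otherwise put $\pi=\tau/L^2$ and $\bar x=\mathbb E_{\alpha j}[x;|x|\le L]$, so that $|\bar x|\le\tau/L$. Independently of $x$ given the past, make the following choice.

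- With probability $1-\pi$, let $\tilde x=x1\{|x|\le L\}$.
- With probability $\pi$, let $\tilde x=\pm(L^2+1-\tau)^{1/2}$, with the sign drawn so that the mean is $-(1-\pi)\bar x/\pi$. This is possible because that mean has modulus at most $L$.

Then $\tilde x$ has conditional mean 0 and variance 1, and $|\tilde x|\le2L$. Its conditional fourth moment is at most $b+4L^2\tau\le5b$.

In the second case, the conditional probability that $\tilde x\ne x$ is at most $2\tau/L^2$. For adapted events $A_l$ and $a>0$, stopping the sum of conditional probabilities gives
$$\mathbb P\Big(\bigcup_lA_l\Big)\le a+\mathbb P\Big(\sum_l\mathbb P(A_l\mid\mathcal F_{l-1})>a\Big).$$
Hence $\mathbb P(\tilde X\ne X)\to0$. Take $\delta_n=2\delta$ and $b_n=5b$. ∎

**A2. Proof of Lemma 2.2.** We may assume that the $D_l$ are real. Fix $a,a'>0$, and let $\hat D_l$ be $D_l1\{|D_l|\le a'b\}$ minus its conditional mean.

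The truncation changes nothing w.o.p. By Cauchy–Schwarz, the sum of the absolute conditional means has negligible expectation, so it is at most $ab$ w.o.p. The $\hat D_l$ are bounded by $2a'b$, and their conditional variances sum to at most $\mathcal V$. By (6.2), their partial sums exceed $ab$ in absolute value with probability at most
$$2\big(en^{-c}/(2aa')\big)^{a/(2a')}$$
plus a negligible amount. Since $a'$ may be taken arbitrarily small, the lemma follows. ∎

**A3. Proof of Lemma 2.3.** The covariance formula is the orthogonality of martingale differences. The fourth moment bound is (6.1) with $s=4$. For flat $u$, Lemma 2.2 gives $u'y\ll1$, because $y_j\ll1$.

For the quadratic form, write
$$y'Ay-\frac{\operatorname{Tr}A}n=\sum_jD_j,\qquad D_j=2y_jw_j+A_{jj}\Big(y_j^2-\frac1n\Big),\qquad w_j=\sum_{l<j}A_{jl}y_l .$$
The $D_j$ are martingale differences, with conditional variances at most $8|w_j|^2/n+2b_n|A_{jj}|^2/n^2$. Since $\mathbb E|w_j|^2\le\|Ae_j\|^2/n$, the variance bound follows.

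Now suppose that the columns of $A$ are flat. Then $w_j\ll1$, so $D_j\ll1$. The vector $w$ is the final value of a martingale in $\mathbb C^p$ whose $l$th difference has norm at most $|y_l|\,\|Ae_l\|$. By (6.1), $\mathbb E\|w\|^s\le C_s\,n^{1+(1-\varepsilon)s/2}$ for all $s\ge2$. So $\|w\|^2\le n^{1-\varepsilon/2}$ w.o.p. Thus $\mathcal V\le n^{-\varepsilon/3}$ w.o.p., and Lemma 2.2 applies with $b=1$. ∎
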